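\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\ii}{i}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\matp}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\begin{document}

\title[$H$--selfadjoint Wigner matrices with real spectrum]
{On the probability that an $H$--selfadjoint Wigner matrix with one negative square has real spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A real Wigner matrix of size $N+1$ with the first row multiplied by $-1$ is considered. Typically it has one pair of nonreal eigenvalues. It is shown that if the entries $\xi$ have variance one and are either Gaussian, or bounded, symmetric and sharp sub--Gaussian, then this pair is absent with probability $(Ee^{-\xi^2/2})^{N+o(N)}$. The rate is not universal: the probability is $e^{-N/2+o(N)}$ for random signs and $2^{-N/2+o(N)}$ for Gaussian entries.
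\end{abstract}

\maketitle

\section*{Introduction}

The object of this paper is the random matrix
\begin{equation}\label{XH}
X_N=\frac1{\sqrt N}\,H_N[x_{ij}]_{i,j=0}^N,\qquad H_N=\matp{-1&0\\0&I_N},
\end{equation}
where $x_{ij}=x_{ji}$ are real and independent for $i\le j$. It is selfadjoint in the indefinite inner product $[v,w]=w^*H_Nv$. By Pontryagin's theorem exactly one eigenvalue $\beta_N$ in the closed upper half--plane has an eigenvector with $[v,v]\le0$. It is called the \emph{eigenvalue of nonpositive type}. All eigenvalues other than $\beta_N$ and $\bar\beta_N$ are real, see \cite{GLR}.

Wojtylak \cite{W} proved that $\beta_N\to\ii\sqrt2/2$ in probability if the entries are i.i.d.\ with mean zero and variance one. For continuous entries he deduced that, with probability tending to one, $X_N$ has exactly $N-1$ real eigenvalues and that they interlace the eigenvalues of its lower right $N\times N$ block. The convergence result was extended in \cite{PW1,PW2}. We ask about the exceptional event: how likely is it that the nonreal pair is missing?

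Let the entries $x_{0j}$ have the law of $\eta$, and the remaining ones the law of $\xi$, with $E\xi^2=1$. Assume that both laws are nondegenerate, bounded, symmetric and \emph{sharp sub--Gaussian}, that is, their Laplace transforms do not exceed $e^{t^2/2}$. In Theorem \ref{main} we prove that
\begin{equation}\label{rate}
\lim_{N\to\infty}\frac1N\log P(\text{all eigenvalues of }X_N\text{ are real})=\log Ee^{-\eta^2/2}.
\end{equation}
Thus the rate depends on the whole law of the first row and not on the law of the other entries. Under the same assumptions Theorem \ref{cons} shows that $\beta_N$ tends to zero on the exceptional event, and that for atomless entries \eqref{rate} is the exact rate in the interlacing theorem. Theorem \ref{gauss} gives \eqref{rate} for standard Gaussian entries.

For random signs the probability is $e^{-N/2+o(N)}$. This is exponentially larger than the probability, of order $N2^{-N}$, of the obvious cause of a real $\beta_N$, namely that the first row of $[x_{ij}]$ repeats another row.

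The closest earlier work is that of Araya Day and Beenakker \cite{AB}. They compute the probability of a real spectrum for Gaussian matrices at weak coupling, where $NE\eta^2$ stays bounded. Its tail for large $NE\eta^2$ agrees with the expansion of \eqref{rate} for small $\eta$. For complex Gaussian matrices of any signature the joint eigenvalue density was derived in \cite{KVZ} and the limiting density in \cite{FR}. Large deviations of the nonreal outlier of a dissipative rank one perturbation of the GUE appear in \cite{FKP}, and the corresponding question for real Ginibre matrices was answered by Edelman \cite{E}. All these results concern Gaussian entries. We know of no earlier determination of the limit in \eqref{rate}. The formula may also be compared with the theorem of Guionnet and Husson \cite{GH}, by which the large deviations of the largest eigenvalue of a sharp sub--Gaussian Wigner matrix are universal.

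The proof integrates over candidate eigenvectors, in the spirit of the Kac--Rice computation of \cite{EKS}. For the upper bound we tilt the entries and separate the large coordinates of the eigenvector, as is done at the spectral edge in \cite{GH,CDG}. The lower bound is harder for discrete entries, since $\beta_N$ has to be exactly real and lies in the bulk of the spectrum. It rests on a local limit estimate at a polynomially small scale (Proposition \ref{llt}), proved by the Fourier scheme of \cite{MW,BH}, and on a bordering argument which keeps the other eigenvalues away from $\beta_N$.

\section{$H$--selfadjoint matrices}

By $|y|$ and $|y|_\infty$ we denote the Euclidean and the maximum norm. For a set of indices $Z$, $y_Z$ is the restriction of $y$ to $Z$. We start with a sufficient condition for a real spectrum. It uses the function $Q$ of \cite{W}.

\begin{lem}\label{crit}
Let $\tau<1$ and let $N$ be large, depending on $\tau$. Let $A=\matp{a&b^\top\\b&B}$ be real symmetric of size $N+1$, with $|b|\le N$ and $\norm{B^{-1}}\le N^8$. If some $u\in\Real^N$ satisfies
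$$
|u|\le\tau,\qquad |Bu+b|\le N^{-19},\qquad |a+b^\top u|\le N^{-10},
$$
then all eigenvalues of $H_NA$ are real.
\end{lem}

\begin{proof}
Put $Q(x)=-a-x+b^\top(B-x)^{-1}b$. Since $|B^{-1}b+u|\le N^{-11}$, we have $|Q(0)|\le2N^{-10}$. For $|x|\le N^{-9}$ we have $|(B-x)^{-1}b|\le(1+\tau)/2$, so
$$
Q'(x)=-1+|(B-x)^{-1}b|^2
$$
is negative and bounded away from zero. Hence $Q$ has a zero $x_0$ in this interval. The vector $v=(1,-(B-x_0)^{-1}b)$ satisfies $H_NAv=x_0v$ and $[v,v]<0$. Thus the eigenvalue of nonpositive type is real.
\end{proof}

The bound on $B^{-1}$ will come from the next lemma.

\begin{lem}\label{signs}
Let $B$ be a real symmetric $N\times N$ matrix with entries bounded by $M\ge1$, and let $N$ be large, depending on $M$. Let $Z=\{n+1,\dots,N\}$ and let $R$ consist of the first $n$ columns of $B$. Assume that $|Ry|\ge N^{-2}|y|$ for all $y$ and that $|B_{ii}|\ge1$ for $i\in Z$. Then the signs of the entries $B_{ii}$, $i\in Z$, can be chosen so that $\norm{B^{-1}}\le N^8$.
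\end{lem}

\begin{proof}
The determinant of $B$ is affine in each of the entries $d_i=B_{ii}$, $i\in Z$. It is nonzero when $\ii$ is added to all of them. Indeed, for a null vector $y$ the imaginary part of the quadratic form gives $y_Z=0$, and then $Ry_{Z^c}=0$. Hence the determinant is nonzero for some choice of signs.

Choose the signs maximizing $|\det B|$ and put $\Gamma=B^{-1}$. Changing one or two signs multiplies the determinant by
$$
1-2d_i\Gamma_{ii}\qquad\text{or}\qquad(1-2d_i\Gamma_{ii})(1-2d_j\Gamma_{jj})-4d_id_j\Gamma_{ij}^2 .
$$
These numbers lie in $[-1,1]$, so $|\Gamma_{ij}|\le1$ for $i,j\in Z$.

If $y=\Gamma f$, then $Ry_{Z^c}=f-B(0,y_Z)$, whence
$$
|y|\le2MN^3(|f|+|y_Z|).
$$
For $f$ supported in $Z$ we have $|y_Z|\le N|f|$, so $|y|\le4MN^4|f|$. By the symmetry of $\Gamma$ it follows that $|y_Z|\le4MN^4|f|$ for every $f$. Therefore $\norm\Gamma\le10M^2N^7$.
\end{proof}

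\section{Random $H$--selfadjoint matrices}

Let $X_N$ be given by \eqref{XH}. We write
$$
A=[x_{ij}]_{i,j=0}^N,\qquad a=x_{00},\qquad b_n=[x_{0j}]_{j=1}^n,\qquad B_n=[x_{ij}]_{i,j=1}^n.
$$
Our assumptions are the following.
\begin{itemize}
\item[(R0)] The variables $x_{ij}=x_{ji}$, $i\le j$, are independent. Those with $i=0$ have the law of $\eta$, the others have the law of $\xi$.
\item[(R1)] The variables $\xi,\eta$ are symmetric and bounded by $M$, with $E\xi^2=1$ and $E\eta^2>0$.
\item[(R2)] $Ee^{t\xi}\le e^{t^2/2}$ and $Ee^{t\eta}\le e^{t^2/2}$ for all $t\in\Real$.
\end{itemize}
Conditions (R0) and (R1) are in force until the end of Section \ref{smain}, and (R2) is mentioned where it is needed. We put
$$
\Phi=Ee^{-\eta^2/2}.
$$
The letters $c,C$ denote positive constants, and $L$ denotes a positive quantity bounded by a power of $\log N$. They may change from line to line. Throughout, $N$ is large.

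\begin{lem}\label{shift}
If {\rm(R2)} holds, then $Ee^{-(\eta+y)^2/2}\le\Phi$ for all $y\in\Real$.
\end{lem}

\begin{proof}
By symmetry the left hand side equals $e^{-y^2/2}E(\cosh(y\eta)e^{-\eta^2/2})$. The two factors under the expectation are an increasing and a decreasing function of $|\eta|$, so they are negatively correlated. Finally, $E\cosh(y\eta)\le e^{y^2/2}$.
\end{proof}

Let $\sigma$ be the semicircle law on $[-2,2]$. Recall that $\int\log|t-x|\,d\sigma(t)\le x^2/4-1/2$ for real $x$, with equality on $[-2,2]$. The Stieltjes transform of $\sigma$ is bounded by one, so
\begin{equation}\label{pot}
\int\log|t-x-\ii\vartheta|\,d\sigma(t)\le\frac{x^2}4-\frac12+\vartheta,\qquad x\in\Real,\ \vartheta>0.
\end{equation}
Let $\mathcal E_n$ be the event that the distribution function of the eigenvalues of $B_n/\sqrt n$ differs from that of $\sigma$ by at most $C_0n^{-1/8}$, where $C_0$ is a large constant.

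\begin{lem}\label{std}
One has $P(\mathcal E_n^c)\le e^{-cn^{3/2}}$ for large $n$, and $P(\norm A>K\sqrt N)\le e^{-cK^2N}$ for large $K$. The same is true for standard Gaussian entries.
\end{lem}

\begin{proof}
The second bound is the usual net estimate \cite[Corollary 4.4.8]{V}. For the first one we use two results. By \cite{Bai}, the expected distribution function is within $O(n^{-1/4})$ of that of $\sigma$. By \cite[Theorem 1.1]{GZ}, for bounded or Gaussian entries, a convex $1$--Lipschitz function $f$ and $\delta\ge C/n$, the variable $n^{-1}\tr f(B_n/\sqrt n)$ deviates from its mean by more than $\delta$ with probability at most $4e^{-cn^2\delta^2}$. Apply this with $\delta=n^{-1/4}$ to the functions $(\cdot-t)_+$, $t\in n^{-1/8}\mathbb Z\cap[-3,3]$. Their difference quotients in $t$ bound the indicators of half--lines from both sides, and the claim follows.
\end{proof}

\section{The law of the vector $Bu$}

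In this section $B=B_n$ with $0\le N-n\le N^{15/16}+1$. For $u,z\in\Real^n$ and $\eps>0$ we estimate
$$
G_\eps(u,z)=E\exp\Big(-\frac{|Bu-z|^2}{2\eps^2}\Big).
$$
Put $\tau=|u|$. We have $\theta^\top Bu=\sum_{j\le k}s_{jk}(\theta)x_{jk}$, where
$$
s_{jk}(\theta)=\theta_ju_k+\theta_ku_j\quad(j\ne k),\qquad s_{jj}(\theta)=\theta_ju_j .
$$
The covariance matrix of $Bu$ is
\begin{equation}\label{Sigma}
\Sigma=\tau^2I+uu^\top-\diag(u_j^2),\qquad\theta^\top\Sigma\theta=\sum_{j\le k}s_{jk}(\theta)^2 .
\end{equation}
Let $\Lambda(t)=\log Ee^{t\xi}$, $w=(\Sigma+\eps^2)^{-1}z$ and $t_{jk}=s_{jk}(w)$. Let $\tilde E$ be the expectation under which the law of each $x_{jk}$ is multiplied by $e^{t_{jk}x_{jk}-\Lambda(t_{jk})}$. Completing the square gives
\begin{equation}\label{tilt}
G_\eps(u,z)=\exp\Big(-\frac{w^\top z}2+\sum_{j\le k}\Big(\Lambda(t_{jk})-\frac{t_{jk}^2}2\Big)\Big)\ \tilde E\exp\Big(-\frac{|Bu-\Sigma w|^2}{2\eps^2}\Big).
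\end{equation}
The last factor is the mean of
$$
F(\theta)=\prod_{j\le k}\phi_{jk}(s_{jk}(\theta)),\qquad\phi_{jk}(s)=\tilde Ee^{\ii s(x_{jk}-t_{jk})},
$$
over a Gaussian vector $\theta\sim N(0,\eps^{-2}I)$.

\begin{prop}\label{small}
Assume {\rm(R2)} and fix $\eps,\tau_0,K>0$. Then
$$
G_\eps(u,z)\le(\eps/\tau)^n\exp\big(-\tfrac12z^\top(\Sigma+\eps^2)^{-1}z+o(N)\big),
$$
uniformly in $\tau_0\le|u|\le2$, $|u|_\infty\le2N^{-1/8}$ and $|z|\le K\sqrt N$.
\end{prop}

\begin{proof}
By (R2) the sum in \eqref{tilt} is nonpositive, so it suffices to bound the last factor. We have $|w|\le C\sqrt N$. Hence
$$
D=\{j:\ |w_j|\le N^{1/32},\ |u_j|\le N^{-15/32}\}
$$
contains all but $o(N)$ indices. Dropping the coordinates outside $D$ increases the last factor in \eqref{tilt}. Thus we may take $\theta$ Gaussian on $D$ and zero elsewhere. The event $|\theta|^2>N^{17/16}$ has probability at most $\exp(-cN^{17/16})$ and is negligible. Outside it put
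$$
S=\{k:\ |w_k|\le N^{7/16},\ |\theta_k|\le N^{3/32}\}.
$$
The first condition fails for $O(N^{1/8})$ indices. The second fails for at most $N^{7/8}$ indices, all of them in $D$. Therefore $|u_S|^2=\tau^2-o(1)$.

If $j\in S\cap D$ and $k\in S$, then both $t_{jk}$ and $s=s_{jk}(\theta)$ are $o(1)$, so $|\phi_{jk}(s)|\le e^{-(1-o(1))s^2/2}$. If $j,k\in S\setminus D$, then $s=0$. Applying \eqref{Sigma} to $u_S$ we get
$$
|F(\theta)|\le\exp\big(-\tfrac12(\tau^2-o(1))|\theta_S|^2\big).
$$
The right hand side is a product over $j\in D$, and each factor has mean at most $\eps/\tau+o(1)$.
\end{proof}

We need a matching lower bound at a much smaller scale. For discrete $\xi$ this requires an assumption on $u$, which we impose on a small set of coordinates. Put
$$
\rho=N^{-21},\qquad\gamma=\tfrac1{100},\qquad p=\lceil N^{1-\gamma}\rceil,\qquad d=\lceil22\log_2N\rceil .
$$
Fix $p$ disjoint sequences of $d+1$ indices, called \emph{ladders}. We say that $u$ is \emph{admissible} if $\frac12\le|u|\le1$, $|u|_\infty\le N^{-1/2}\log N$, and on each ladder the coordinates of $u$ are $2^{-l}N^{-1/2}$, $l=0,\dots,d$.

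Following \cite{TV}, let $[s]=(E|e^{\ii s\xi}-e^{\ii s\xi'}|^2)^{1/2}$, where $\xi'$ is an independent copy of $\xi$. This function is even and subadditive, $[s]\le\sqrt2|s|$, and $[s]\ge|s|$ for $|s|\le c$. Choosing the first $l$ with $2^{-l}|y|\le c$ we obtain
\begin{equation}\label{ladder}
\max_{0\le l\le d}[2^{-l}y]\ge c\min(|y|,1)\qquad\text{for }|y|\le3\sqrt N/\rho .
\end{equation}

\begin{prop}\label{llt}
If $u$ is admissible and $|z|_\infty\le M$, then
$$
G_\rho(u,z)\ge(\rho/\tau)^n\exp\Big(-\frac{|z|^2}{2\tau^2}-L\Big).
$$
\end{prop}

\begin{proof}
Take $\eps=\rho$ in \eqref{tilt}. From $|w|\le C\sqrt N$ and
$$
(\tau^2+\rho^2-u_j^2)w_j=z_j-u_j\,u^\top w
$$
we get $|w|_\infty\le L$, so $|t_{jk}|\le LN^{-1/2}$. By symmetry $r(\zeta)=\Lambda(\zeta)-\zeta^2/2$ is $O(|\zeta|^4)$ near $0\in\mathbb C$. Hence the sum in \eqref{tilt} is $O(L)$. Also $w^\top z\le|z|^2/\tau^2+L$. It remains to show that
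\begin{equation}\label{goal}
\int_{\Real^n}e^{-\rho^2|\theta|^2/2}F(\theta)\,d\theta\ge Je^{-L},\qquad J=(2\pi/\tau^2)^{n/2}.
\end{equation}

\emph{Step 1: small $\theta$.} For small $s$ we have
$$
\log\phi_{jk}(s)=-s^2/2+r(t_{jk}+\ii s)-r(t_{jk}).
$$
Put $S=\{j:|\theta_j|>N^{3\gamma}\}$. Summing over the pairs outside $S$ and using \eqref{Sigma} we get
\begin{equation}\label{taylor}
\prod_{\substack{j\le k\\ j,k\notin S}}|\phi_{jk}(s_{jk}(\theta))|\le e^L\prod_{j\notin S}\exp\Big(-\Big(\tau^2-\frac{L(|S|+1)}N\Big)\frac{\theta_j^2}2+\frac{L\theta_j^4}N\Big).
\end{equation}
Consider the cube $\mathcal M$ on which $S=\emptyset$. There \eqref{taylor} gives $|F|\le\exp(-\tau^2|\theta|^2/2+LN^{12\gamma})$, and the same expansion gives
$$
\log|F|\ge-\tfrac12\tau^2|\theta|^2-\tfrac12(u^\top\theta)^2-L-\frac LN\sum_j\theta_j^4 .
$$
The phase $\psi(\theta)=\sum_{j\le k}\IM r(t_{jk}+\ii s_{jk}(\theta))$ of $F$ is odd and satisfies $|\partial_j\psi|\le LN^{9\gamma-1}$.

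Give $\theta$ the law $N(0,\tau^{-2}I)$ conditioned on $\mathcal M$, which is a symmetric product measure. By the bounded differences inequality, $|\psi|>1$ has probability at most $2\exp(-N^{1-24\gamma}/L)$. So this part of $\mathcal M$ contributes at most $Je^{-\sqrt N}$ in modulus. On the rest of $\mathcal M$ we have $\RE F\ge|F|/2$. With probability at least $1/2$ we also have $|u^\top\theta|\le C$ and $\sum\theta_j^4\le CN$. Hence the integral over $\mathcal M$ is at least $Je^{-L}$.

\emph{Step 2: the ladders.} The tilted law of $(\xi,\xi')$ has density at least $1/2$ with respect to the original one. Consequently $|\phi_{jk}(s)|\le e^{-[s]^2/8}$ and
$$
|F(\theta)|\le e^{-\Delta(\theta)/8},\qquad\Delta(\theta)=\sum_{j<k}[s_{jk}(\theta)]^2 .
$$
The region $|\theta|>N/\rho$ contributes at most $e^{-cN^2}$ to \eqref{goal}. The part of the ball $|\theta|\le N/\rho$ on which $\Delta\ge N^{1+\gamma}$ contributes at most $\exp(-cN^{1+\gamma})$. So let $|\theta|\le N/\rho$ and $\Delta(\theta)<N^{1+\gamma}$. Call a ladder \emph{quiet} if $|\theta_j|\le N^{2\gamma}$ on it. We claim that at least half of the ladders are quiet.

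Pick three distinct ladders at random, and let $\alpha_l,\alpha_l',\alpha_l''$ be the values of $\theta/\sqrt N$ on them. Let $\delta$ be the maximum of $[s_{jk}(\theta)]$ over $j,k$ lying on two different ones of the three. The mean of $\delta^2$ is at most $C\Delta/p^2$. So $\delta^2\le CN^{3\gamma-1}$ with probability at least $1/2$. Suppose that this holds.

For the first two ladders the numbers $s_{jk}(\theta)$ are $s(l,m)=\alpha_l2^{-m}+\alpha_m'2^{-l}$. Since
$$
2s(l+1,m)-s(l,m)=(2\alpha_{l+1}-\alpha_l)2^{-m},
$$
subadditivity and \eqref{ladder} give $|2\alpha_{l+1}-\alpha_l|\le C\delta$. Thus $\alpha_l=2^{-l}\alpha_0+O(\delta)$ uniformly in $l$, and likewise for $\alpha'$ and $\alpha''$. Now $s(l,0)=2^{-l}(\alpha_0+\alpha_0')+O(\delta)$, so \eqref{ladder} gives $\alpha_0+\alpha_0'=O(\delta)$. In the same way $\alpha_0+\alpha_0''$ and $\alpha_0'+\alpha_0''$ are $O(\delta)$. Hence $\alpha_l=O(\delta)$ for all $l$, and the first ladder is quiet. This proves the claim.

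\emph{Step 3: the remaining $\theta$.} Let $\theta$ be as in Step 2, with $S\ne\emptyset$. Quiet ladders do not meet $S$. If $j\in S$ and $k$ is the $l$-th index of a quiet ladder, then
$$
s_{jk}(\theta)=2^{-l}\theta_jN^{-1/2}+O(LN^{2\gamma-1/2}).
$$
By \eqref{ladder}, $[s_{jk}(\theta)]^2\ge cN^{6\gamma-1}$ for some $k$ on this ladder. So the pairs with one index in $S$ contribute at least $c|S|N^{5\gamma}$ to $\Delta$. In particular $|S|\le CN^{1-4\gamma}$, and $|F|$ is at most $\exp(-c|S|N^{5\gamma})$ times the right hand side of \eqref{taylor}. The integral of the latter over $|\theta_j|\le N^{3\gamma}$, $j\notin S$, is at most $Je^{L|S|}$. Integrating over $\theta_S$ and summing over $S$ we get at most
$$
J\sum_{m\ge1}\big(2N^2\rho^{-1}\exp(L-cN^{5\gamma})\big)^m\le J\exp(-N^{4\gamma}).
$$
This proves \eqref{goal}.
\end{proof}

\section{Approximate null vectors}

Here $q=\lceil N^{15/16}\rceil$ and $n=N-q$. First we find an approximate null vector of the upper left corner of $A$ of size $n+1$. Then we add the last $q$ rows and columns.

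\begin{prop}\label{null}
Let $\frac12<\tau_1<\tau_2<1$. With probability at least $(Ee^{-\eta^2/(2\tau_1^2)})^Ne^{-o(N)}$ the event $\mathcal E_n$ holds and there is an admissible $u\in\Real^n$ with
$$
|u|\le\tau_2,\qquad a+b_n^\top u=0,\qquad|B_nu+b_n|\le N\rho .
$$
\end{prop}

\begin{proof}
Write $b=b_n$, $B=B_n$ and condition on $a,b$. Assume that the sum of $b_j^2$ over the indices outside the ladders is at least $c_0N$. By the law of large numbers for the law of $\eta$ weighted by $e^{-\eta^2/(2\tau_1^2)}$, for small $c_0$ such vectors $b$ carry at least half of $Ee^{-|b|^2/(2\tau_1^2)}$. So it suffices to bound the conditional probability from below by $\exp(-|b|^2/(2\tau_1^2)-o(N))$.

The vectors $u$ with the prescribed values on the ladders and with $a+b^\top u=0$ form an affine space of dimension $m=n-p(d+1)-1$. Note that $N-m=o(N/\log N)$. Outside the ladders, the point $u^0$ of least norm in this space is $O(N^{-1/2-\gamma})$ times $b$. Hence $|u^0|=o(1)$ and $|u^0|_\infty=O(N^{-1/2})$.

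Let $U$ be the set of admissible $u$ in this space with $\tau_1\le|u|\le\tau_2$. In polar coordinates about $u^0$, at least half of the directions satisfy the required bound on $|u|_\infty$. Therefore
$$
\int_U|u|^{-n}du\ge|S^{m-1}|e^{-o(N)}=(2\pi e/N)^{n/2}e^{-o(N)} .
$$
Put $Y=\int_U\exp(-|Bu+b|^2/(2\rho^2))\,du$. Proposition \ref{llt} gives
\begin{equation}\label{EY}
EY\ge(2\pi e\rho^2/N)^{n/2}\exp\Big(-\frac{|b|^2}{2\tau_1^2}-o(N)\Big).
\end{equation}
The right hand side is at least $e^{-CN\log N}$. We always have $Y\le1$, and $Y\le e^{-N^2/2}$ if no $u\in U$ satisfies $|Bu+b|\le N\rho$. Thus this event and, by Lemma \ref{std}, the event $\mathcal E_n^c$ contribute negligibly to $EY$.

Next, insert the factor $e^{(1-|u|^2)/2}\ge1$ into $Y$ and integrate over the whole affine space. The Hessian of the exponent is a compression of $I+\rho^{-2}B^2$ of codimension $n-m$, and $\norm B\le MN$. By interlacing,
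$$
Y\le(2\pi\rho^2)^{n/2}\det(B^2+\rho^2)^{-1/2}e^{o(N)} .
$$
The function $t\mapsto\log\min(\max(|t|,\rho/\sqrt n),3)$ has total variation $O(\log N)$, and its integral with respect to $\sigma$ is at least $-1/2$. Hence on $\mathcal E_n$ we have $\det(B^2+\rho^2)\ge(N/e)^ne^{-o(N)}$, and so
$$
Y\le(2\pi e\rho^2/N)^{n/2}e^{o(N)}.
$$
Comparison with \eqref{EY} finishes the proof.
\end{proof}

\begin{prop}\label{border}
Let $u\in\Real^n$ be admissible and let $V\subset\Real^n$ be a subspace of dimension $q$. Let $(\eta_i,g_i)$, $i=1,\dots,q$, be independent copies of $(\eta,g)$, where $g\in\Real^n$ has i.i.d.\ coordinates with the law of $\xi$ and is independent of $\eta$. With probability at least $e^{-o(N)}$, uniformly in $u$ and $V$,
\begin{equation}\label{bor}
\max_i|\eta_i+g_i^\top u|\le N\rho\qquad\text{and}\qquad\sum_{i=1}^q(g_i^\top y)^2\ge\frac{|y|^2}N\quad(y\in V).
\end{equation}
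\end{prop}

\begin{proof}
Put $\tau=|u|$ and consider the weight
$$
\chi=\rho^{-1}\exp\Big(-\frac{(\eta+g^\top u)^2}{2\rho^2}\Big)=\frac1{\sqrt{2\pi}}\int e^{\ii\theta(\eta+g^\top u)-\rho^2\theta^2/2}\,d\theta .
$$
For a unit vector $y\in\Real^n$ let $f(\theta)=Ee^{\ii\theta g^\top u}$ and $f_y(\theta)=E(g^\top y)^2e^{\ii\theta g^\top u}$. For $|\theta|\le N^\gamma$ we have $f=e^{-\tau^2\theta^2/2}(1+O(N^{-1/2}))$ and
$$
\frac{f_y}f=\Big(\sum_jy_j\Lambda'(\ii\theta u_j)\Big)^2+\sum_jy_j^2\Lambda''(\ii\theta u_j)=1-\theta^2(y^\top u)^2+O(N^{-1/2}).
$$
For $N^\gamma\le|\theta|\le N/\rho$ both $f$ and $f_y$ are $O(\exp(-cN^\gamma))$. Indeed, by \eqref{ladder} each ladder contributes a factor at most $\exp(-cN^{2\gamma-1})$, and each term of the expanded square $(g^\top y)^2$ involves at most two ladders. Larger $\theta$ are negligible because of the Gaussian factor. With $\omega=(y^\top u)^2/\tau^2\in[0,1]$ we obtain
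\begin{align*}
E\chi&=\tau^{-1}Ee^{-\eta^2/(2\tau^2)}+o(1),\\
E\chi\,(g^\top y)^2&=\tau^{-1}E\big(e^{-\eta^2/(2\tau^2)}(1-\omega+\omega\eta^2/\tau^2)\big)+o(1).
\end{align*}
Both quantities lie between two positive constants.

Let $\nu$ be the law of $(\eta,g)$ weighted by $\chi/E\chi$. Its density is at most $C/\rho$. Under $\nu$ the mean of $gg^\top$ is at least $cI$, and $|\eta+g^\top u|\le N\rho$ except with probability $e^{-cN^2}$. Take $N^3$ independent samples from $\nu$. By Chebyshev's inequality in the Hilbert--Schmidt norm, with probability at least $1/2$ the average of $gg^\top$ over the samples is at least $cI/2$, and all samples satisfy the first condition in \eqref{bor}.

Choose $q$ samples whose projections onto $V$ span the largest volume. By Cramer's rule every other projection is a combination of these with coefficients in $[-1,1]$. So for $y\in V$ each sample satisfies $(g^\top y)^2\le q\sum_i(g_i^\top y)^2$, where the sum is over the chosen samples. Averaging shows that the chosen samples satisfy \eqref{bor}.

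There are at most $N^{3q}$ possible choices, so \eqref{bor} has $\nu^{\otimes q}$--probability at least $N^{-3q}/2$. Its probability under the original law is at least $(\rho/C)^qN^{-3q}/2=e^{-o(N)}$.
\end{proof}

\section{Main results}\label{smain}

\begin{thm}\label{main}
Assume {\rm(R0)} and {\rm(R1)}.
\begin{itemize}
\item[(i)] $P(\beta_N\in\Real)\ge\Phi^Ne^{-o(N)}$.
\item[(ii)] If also {\rm(R2)} holds, then for every $t\ge0$ and every sequence $0\le\delta_N\to0$
$$
P(\IM\beta_N\le\delta_N,\ |\RE\beta_N|\ge t)\le\Phi^Ne^{-Nt^2/4+o(N)} .
$$
\end{itemize}
In particular, {\rm(R0)--(R2)} imply \eqref{rate}.
\end{thm}

\begin{proof}
(i) Let $n,q$ be as in the previous section. Condition on $a,b_n,B_n$ in the event of Proposition \ref{null}, and fix a corresponding $u$. On $\mathcal E_n$ the matrix $B_n$ has $O(N^{7/8})$ eigenvalues in $[-1,1]$. Let $V$ be spanned by eigenvectors of its $q$ eigenvalues of least modulus.

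Apply Proposition \ref{border} to the last $q$ columns of $A$, restricted to the rows $0,\dots,n$. With probability $e^{-o(N)}$ they satisfy \eqref{bor}. Then $\hat u=(u,0)\in\Real^N$ satisfies
$$
a+b_N^\top\hat u=0,\qquad|B_N\hat u+b_N|\le N^2\rho=N^{-19}.
$$
The first $n$ columns of $B_N$ form the matrix $R=\matp{B_n\\G^\top}$, where $G=[g_1,\dots,g_q]$. Write $y\in\Real^n$ as $y'+y''$ with $y'\in V$, $y''\perp V$. Then
$$
|y''|\le|B_ny|,\qquad|y'|\le\sqrt N\,|G^\top y'|\le\sqrt N\,(|G^\top y|+MN|y''|).
$$
Hence $|Ry|\ge N^{-2}|y|$.

The last $q$ diagonal entries have not been used so far, and they affect neither $R$ nor $B_N\hat u$. Their signs are uniform and independent of their moduli. By Lemma \ref{signs}, $\norm{B_N^{-1}}\le N^8$ with conditional probability at least $(P(|\xi|\ge1)/2)^q=e^{-o(N)}$. Lemma \ref{crit} then shows that $\beta_N$ is real. Letting $\tau_1\to1$ proves (i).

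(ii) Fix a large $K$, a small $\tau_0>0$ and $0<\vartheta<\tau_0/4$. By Lemma \ref{std} we may work on the event $\mathcal G=\mathcal E_N\cap\{\norm A\le K\sqrt N\}$.

\emph{Step 1: the large coordinates.} Suppose that $\IM\beta_N\le\delta_N$ and $|\RE\beta_N|\ge t$. The nonpositive eigenvector can be normalized so that its coordinate with index $0$ equals $1$, and then its norm is at most $\sqrt2$. Its real part $v$ and the number $x=\RE\beta_N$ satisfy
\begin{equation}\label{appr}
|(A-x\sqrt NH_N)v|=o(\sqrt N).
\end{equation}
Let $I=\{j:|v_j|>N^{-1/8}\}$, let $T$ be its complement and put $n=|T|$. Then $0\in I$ and $|I|\le2N^{1/4}$. Round $x$ and the coordinates of $v_I$ towards zero to multiples of $1/N$. This preserves \eqref{appr} and leaves $e^{o(N)}$ possible triples $(I,v_I,x)$. Fix one of them and put
$$
B=A_{TT},\qquad y=A_{TI}v_I,\qquad\ell=|v_I|^2-1,\qquad u=v_T,\qquad\tau=|u| .
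$$
The rows of \eqref{appr} in $T$ give
\begin{equation}\label{rowsT}
|(B-x\sqrt N)u+y|=o(\sqrt N).
\end{equation}
Take the scalar product of the rows in $I$ with $v_I$, and use $\norm{A_{II}}\le M|I|=o(\sqrt N)$. This gives the first of the conditions
\begin{equation}\label{rowsI}
y^\top u=-x(1-\ell)\sqrt N+o(\sqrt N),\qquad\tau^2\le1-\ell,\qquad|u|_\infty\le N^{-1/8},
\end{equation}
and the other two hold by construction. Finally, the row with index $0$ gives $|x|\le M\tau+o(1)$. All the error terms are deterministic and uniform.

Let $\mathcal F$ be the event that $\mathcal G$ holds and some $u$ satisfies these relations. We claim that
\begin{equation}\label{claim}
P(\mathcal F\mid y)\le\exp\Big(-\frac{|y|^2}2-\frac{Nx^2}4+(C\tau_0^2+C'\vartheta)N+o(N)\Big),
\end{equation}
where $C$ depends on $K$, and $C'$ depends on $K$ and $\tau_0$. This suffices. Indeed, $y_j$ is the sum of $x_{0j}$ and a term independent of the first row, so Lemma \ref{shift} gives $Ee^{-|y|^2/2}\le\Phi^n$. We sum over the triples and let $\vartheta\to0$, then $\tau_0\to0$, then $K\to\infty$.

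We may assume $|y|\le K\sqrt{2N}$. If $\mathcal F$ can occur with $\tau\le\tau_0$, then $|y|\le(2K\tau_0+o(1))\sqrt N$ and $|x|\le M\tau_0+o(1)$, so \eqref{claim} is trivial. Hence we consider only the set $U_0$ of vectors $u$ satisfying \eqref{rowsI} and $\tau>\tau_0$.

\emph{Step 2: the cost of one vector.} For $u\in U_0$ put $z=x\sqrt Nu-y$ and $\kappa=-y^\top u/(\tau^2\sqrt N)$. A direct computation gives
\begin{equation}\label{cost}
\frac{z^\top(\tau^2+uu^\top)^{-1}z}{2N}=\frac{x^2}4+\frac{|y|^2}{2N\tau^2}+\frac{x\kappa}2-\frac{\kappa^2}4 .
\end{equation}
By the Cauchy--Schwarz inequality $\kappa^2\le|y|^2/(N\tau^2)$. Since $\tau\le1$, it follows that
\begin{equation}\label{CS}
\frac{|y|^2}{2N\tau^2}\ge\frac{|y|^2}{2N}+\frac{(1-\tau^2)\kappa^2}2 .
\end{equation}
By \eqref{rowsI}, $\kappa\tau^2=x(1-\ell)+o(1)$ with $\tau^2\le1-\ell\le1$. Thus $x\kappa\ge\kappa^2\tau^2-o(1)$ and $|\kappa|\ge|x|-o(1)$. Therefore \eqref{cost} is at least $|y|^2/(2N)+x^2/2-o(1)$.

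Put $\eps=\vartheta^2$, $\Omega=\{g:|g|\le2\vartheta,\ |g|_\infty\le N^{-1/8}\}$ and $U=U_0+\Omega$. Passing from $U_0$ to $U$, and from $\tau^2+uu^\top$ to $\Sigma+\eps^2$, changes \eqref{cost} by at most $C'\vartheta+o(1)$. So Proposition \ref{small} gives, for $u\in U$,
\begin{equation}\label{one}
G_\eps(u,x\sqrt Nu-y)\le(\eps/|u|)^n\exp\Big(-\frac{|y|^2}2-\frac{Nx^2}2+C'\vartheta N+o(N)\Big).
\end{equation}

\emph{Step 3: the volume.} Let $D=B-x\sqrt N$ and
$$
Y=\int_U\exp\Big(-\frac{|Du+y|^2}{2\eps^2}\Big)du .
$$
On $U$ we have $\tau_0/2\le|u|\le2$, so $\int_U|u|^{-n}du\le(2\pi e/N)^{n/2}e^{o(N)}$. Since $B$ is independent of $y$, \eqref{one} yields
\begin{equation}\label{Yup}
E(Y\mid y)\le(2\pi e\eps^2/N)^{n/2}\exp\Big(-\frac{|y|^2}2-\frac{Nx^2}2+C'\vartheta N+o(N)\Big).
\end{equation}
On $\mathcal F$ integrate only over $u+\Omega$, where $u$ satisfies \eqref{rowsT}. The set $\Omega$ is symmetric, so the cross term in the exponent can be dropped, and
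$$
Y\ge e^{-o(N)}\int_\Omega\exp\Big(-\frac{g^\top(D^2+N\vartheta^2)g}{2\eps^2}\Big)dg .
$$
The integrand is proportional to a Gaussian density with covariance at most $\vartheta^2N^{-1}I$, which gives $\Omega$ mass at least $1/2$. On $\mathcal G$, interlacing and \eqref{pot} show that
$$
\det(D^2+N\vartheta^2)^{1/2}\le N^{n/2}\exp\big(N(x^2/4-1/2+\vartheta)+o(N)\big).
$$
Hence on $\mathcal F$
$$
Y\ge(2\pi e\eps^2/N)^{n/2}\exp(-Nx^2/4-\vartheta N-o(N)).
$$
Now \eqref{Yup} and Markov's inequality give \eqref{claim}.
\end{proof}

\begin{thm}\label{cons}
Assume {\rm(R0)--(R2)}.
\begin{itemize}
\item[(i)] Conditionally on the spectrum of $X_N$ being real, $\beta_N\to0$ in probability.
\item[(ii)] Let, in addition, $\xi$ and $\eta$ have no atoms, and let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $B_N/\sqrt N$. Consider the event that $X_N$ has exactly $N-1$ real eigenvalues, counted with multiplicity, one in each interval $(\lambda_j,\lambda_{j+1})$. Its probability is $1-\Phi^{N+o(N)}$.
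\end{itemize}
\end{thm}

\begin{proof}
Part (i) follows by dividing the two bounds of Theorem \ref{main}. For (ii) note that $\det[b_N,B_Nb_N,\dots,B_N^{N-1}b_N]$ is a nonzero polynomial in independent atomless variables. So almost surely the $\lambda_j$ are distinct and $b_N$ is orthogonal to no eigenvector of $B_N$. As in \cite{W}, the function $Q$ from the proof of Lemma \ref{crit} then changes sign between any two consecutive poles. Hence each interval contains an eigenvalue of $X_N$, and the event coincides almost surely with $\{\beta_N\notin\Real\}$.
\end{proof}

\section{Two instances}

The first instance is that of random signs, which satisfy (R1) and (R2) because $\cosh t\le e^{t^2/2}$. If $\xi=\pm1$ and $\eta=\pm s$ with $0<s\le1$, then Theorem \ref{main} gives
$$
P(\text{all eigenvalues of }X_N\text{ are real})=e^{-s^2N/2+o(N)} .
$$
By Jensen's inequality $\Phi\ge e^{-E\eta^2/2}$, with equality only if $|\eta|$ is constant. Thus, among the laws satisfying (R1) and (R2) with a given variance, random signs make a real spectrum least likely on the exponential scale.

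The second instance is the Gaussian matrix simulated in \cite{W}. It does not satisfy (R1), but the formula persists.

\begin{thm}\label{gauss}
If the variables $x_{ij}$, $i\le j$, are independent and standard Gaussian, then all eigenvalues of $X_N$ are real with probability $2^{-N/2+o(N)}$.
\end{thm}

\begin{proof}
For the upper bound we follow the proof of Theorem \ref{main}(ii) with $t=0$. We take $I=\{0\}$, so that $y=b_N$ and $\ell=0$, drop all conditions on maximum norms, and condition also on $a$. Proposition \ref{small} is replaced by the identity
$$
G_\eps(u,z)=\eps^n\det(\Sigma+\eps^2)^{-1/2}\exp\big(-\tfrac12z^\top(\Sigma+\eps^2)^{-1}z\big),
$$
in which $\Sigma\le\tau^2+uu^\top$ and $\det(\Sigma+\eps^2)\ge\prod_j(\tau^2+\eps^2-u_j^2)\ge\tau^{2n}\eps^2/(\tau^2+\eps^2)$.

The row with index $0$ now reads $\kappa\tau^2=x+m+o(1)$, where $m=a/\sqrt N$. By \eqref{CS}, the quantity \eqref{cost} is at least
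$$
\frac{x^2}4+\frac{|y|^2}{2N}+\frac{\kappa^2}4-\frac{m\kappa}2-o(1)\ge\frac{x^2}4+\frac{|y|^2}{2N}-\frac{m^2}4-o(1).
$$
Step 3 then gives \eqref{claim} with $a^2/4$ in place of $-Nx^2/4$. For $\tau\le\tau_0$ this bound is again trivial, because $|y|$ is small. It remains to note that $Ee^{a^2/4}<\infty$ and $Ee^{-|y|^2/2}=2^{-N/2}$.

For the lower bound write $B=B_N$, $b=b_N$. The matrix $B$ is the sum of $(\tr B/N)I$ and a matrix independent of $\tr B$. Hence $\norm{B^{-1}}\le N^8$ with probability tending to one. Fix such a $B$ in $\mathcal E_N$, and let $\lambda>1/2$. Change the law of $b$ to the centered Gaussian law with covariance $B^2(B^2+\lambda N)^{-1}$. Under the new law, with probability tending to one,
$$
|b|\le N,\qquad b^\top B^{-1}b=o(\sqrt N),\qquad|B^{-1}b|^2=\int\frac{d\sigma(t)}{t^2+\lambda}+o(1).
$$
The last integral equals $1$ at $\lambda=1/2$, so it is less than $1$. The relative entropy of the new law with respect to the old one is $Nh(\lambda)+o(N)$, where
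$$
h(\lambda)=\frac12\int\Big(\log\Big(1+\frac\lambda{t^2}\Big)-\frac\lambda{t^2+\lambda}\Big)d\sigma(t).
$$
So under the original law these three properties hold with probability at least $e^{-Nh(\lambda)-o(N)}$. Given them, $|a-b^\top B^{-1}b|\le N^{-10}$ with probability $e^{-o(N)}$, and Lemma \ref{crit} applies with $u=-B^{-1}b$.

Finally, $\int\log(t^2+\frac12)\,d\sigma=\log2-\frac12$ and $\int\log t^2\,d\sigma=-1$. Therefore $h(\lambda)\to\frac12\log2$ as $\lambda\to1/2$.
\end{proof}

The lower bound in Theorem \ref{main} does not use (R2). We do not know the rate for general entries without this condition.

\end{document}
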